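# How to Price Complementary Data: A Cheapest-Seller Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulkarni, Shahkar and Mehta (2026) proved that a data market with homogeneous Leontief buyers and positive utility thresholds has a Nash equilibrium with trade. They also proved that a single equilibrium, computable in polynomial time, pays all sellers equally and is best among all equilibria for revenue, welfare and participation. We give a short, self-contained proof of this whole result. Take the lowest total price which, when split equally, no seller wants to raise. At any lower total, however it is split, the cheapest seller wants to raise her price. This one fact rules out both profitable price cuts and cheaper equilibria. The proof uses no graph-of-deviations, potential function, fixed-point theorem or price dynamics.

## 1. Introduction

A dataset can be sold to many buyers at once, so its price cannot be found by matching demand to a fixed supply. Kulkarni, Shahkar and Mehta (2026), henceforth KSM, instead price data at a Nash equilibrium of the game among the sellers. Their main result is that, when the datasets are perfect complements, an equilibrium with trade exists and the best one can be computed efficiently.

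Best responses in this game can jump, and they need not form convex sets. KSM handle this by building a directed graph of profitable deviations between finitely many candidate prices. They exclude cycles of length two, show that longer cycles can be shortened, and obtain a sink. A further argument shows that every equilibrium has the same total price as some sink. Price increases and price cuts are tracked throughout, which suggests the following question:

> *Can the best equilibrium be described directly, so that one argument proves both its stability and its optimality?*

We show that it can, and that the description involves only price increases.

### 1.1. Model and Contributions

There are $m$ sellers, each with one dataset, and $n$ buyers. All buyers need the datasets in the same proportions $\mathbf w$. Buyer $i$ has a budget $b_i$, and she leaves the market unless she can afford a fraction $\tau_i>0$ of the bundle $\mathbf w$. Section 2 gives the formal definitions.

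**Equilibrium Guarantees.** We reprove Theorems 3.6 and 3.9 of KSM, numbered as in the conference version:

- An equilibrium with trade always exists (Theorem 3.4).
- One equilibrium simultaneously maximizes seller revenue, buyer welfare and buyer participation among all equilibria. It pays all sellers equally and is computable in polynomial time (Theorem 3.5).

Appendix B gives two by-products: their result on zero thresholds (their Theorem 3.7), and an improvement of their $O(n^2)$ search to $O(n\log n)$. We do not revisit their separate results on best-response dynamics and linear utilities.

**Techniques.** A seller who raises her price gains on the sales she keeps and forfeits her old price on the sales she loses. The cheapest seller therefore gains the most from any given raise. Let $s^*$ be the lowest total at which the equal split admits no profitable raise. Then *at every price vector with total below $s^*$, the cheapest seller has a profitable raise*.

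We use this fact twice. First, no equilibrium has total below $s^*$. Second, a seller who undercuts the equal split of $s^*$ becomes the cheapest seller at a total below $s^*$, so her cut was not a best response.

**Other Related Work.** After rescaling prices, the game is Cournot's (1838) oligopoly with perfect complements, which has the same form as his quantity game with zero costs (Sonnenschein, 1968). Besides the proof of KSM, two established methods are therefore relevant.

*Monotone best responses.* This method is classical for symmetric Cournot games (Roberts & Sonnenschein, 1976; Amir & Lambson, 2000). Amir & Gama (2025) give a general study of the complements model. The closest work to ours is Babaioff, Blumrosen & Nisan (2017), who construct the best equilibrium for two sellers and step-function demand. They show that averaging the prices of an equilibrium preserves equilibrium, that the total after a best response is monotone, that a symmetrized best-response process terminates, and that its trajectories are ordered. Our Lemma 3.3 replaces these four steps. The observation that a cheaper seller is more willing to raise her price already underlies their Lemma 2.2, and our revenue comparison (4) is the one in their Proposition 2.3.

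*Potential functions.* The ordinal potential of Monderer & Shapley (1996) also gives a very short proof of existence alone. Its maximizer need not be the best equilibrium (Appendix A). Reaching the full theorem that way takes a second argument, such as the averaging lemma, to control equilibria with unequal prices. Here one lemma does both jobs.

The states and equal-split prices below come from KSM. Choosing the least point that satisfies a one-sided condition is in the spirit of Tarski's (1955) construction of a least fixed point. Our contribution is the one-sided description of $s^*$ and the double use of Lemma 3.3. None of the cited results is assumed in the proofs.

## 2. Notation and Preliminaries

**Leontief Valuations.** Fix $\mathbf w\in(0,1]^m$ with $\max_j w_j=1$. The *level* of a bundle $\mathbf x\in[0,1]^m$ is $\min_j x_j/w_j$. Buyer $i$ has a budget $b_i>0$ and a threshold $\tau_i\in(0,1]$. (Buyers with $b_i=0$ or $\tau_i>1$ never pay anything and are omitted.) Her utility at level $y$ is $v_i(y)$ if $y\ge\tau_i$ and $0$ otherwise, where $v_i$ is strictly increasing and $v_i(0)=0$.

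Each buyer purchases an optimal affordable bundle. As in KSM, she buys no data beyond what her level requires, and buys nothing if she cannot reach her threshold. Integral markets are the case $\mathbf w=\mathbf 1$ and $\tau_i=1$ for all $i$.

**Demand and Buyer Welfare.** Given prices $\mathbf p\in\mathbb R_{\ge0}^m$, call $q_j=w_jp_j$ the *share* of seller $j$ and $s=\sum_j q_j$ the *total*. Choosing a price is the same as choosing a share. A seller is *cheapest* if no share is smaller than hers; her share is then at most $s/m$.

Level $y$ requires the bundle $y\mathbf w$, which costs $ys$. So buyer $i$ is *active*, meaning that she can afford her threshold, exactly when $s\le\theta_i:=b_i/\tau_i$. She buys the level

$$
y_i(s)=\begin{cases}\min\{1,\,b_i/s\}, & s\le\theta_i,\\ 0, & s>\theta_i,\end{cases}
$$

where $y_i(0)=1$. Buyer welfare is $\sum_i v_i(y_i(s))$. Each $y_i$ is non-increasing, and hence so is the *demand* $D(s)=\sum_i y_i(s)$.

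**Seller Revenue.** Seller $j$ sells $w_jD(s)$ units and earns

$$
R_j=q_jD(s). \tag{1}
$$

The total revenue is $sD(s)$.

**Market Equilibrium.** A price vector is a (Nash) *equilibrium* if no seller can strictly increase her revenue by changing only her own price. It has *trade* if some buyer is active.

## 3. Complementary Data

In this section $m\ge2$. A single seller faces a one-variable maximization problem, which is solved in Appendix B.1.

### 3.1. Structural Results

Call the numbers $\theta_1,\dots,\theta_n$ *states*. We begin with the routine reduction to these finitely many totals (compare Claim 3.1 of KSM).

**Claim 3.1.**

*(a) Suppose the total $s$ is below the highest state and is not itself a state. Let $t$ be the next state above $s$. A seller who raises her share by $t-s$ loses no revenue, and a cheapest seller who does so strictly gains.*

*(b) A seller with a profitable deviation has a best response that brings the total to a state.*

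*Proof.* (a) If $s=0$, her revenue rises from $0$ to $tD(t)>0$. Suppose $s>0$, and let $c\le s$ be the sum of the other shares. The same nonempty set $A$ of buyers is active at every total $z\in[s,t]$, and her revenue at total $z$ is

$$
(z-c)D(z)=\Bigl(1-\frac cz\Bigr)\sum_{i\in A}\min\{z,b_i\}. \tag{2}
$$

The sum is positive and non-decreasing in $z$. The first factor is nonnegative and non-decreasing, and it is strictly increasing if $c>0$. A cheapest seller has $c\ge s-s/m>0$.

(b) A profitable deviation earns positive revenue, so its total is at most the highest state. By (a), it is matched or beaten by a deviation whose total is a state. There are finitely many such deviations, and the best of them is a best response. □

By (1), a seller with share $q$ who raises the total from $s$ to $t\ge s$ gains

$$
g(q,s,t)=(q+t-s)D(t)-qD(s). \tag{3}
$$

The coefficient of $q$ is $D(t)-D(s)\le0$, so **$g$ is non-increasing in $q$**.

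**Definition 3.2** (Raise-proof state). A state $s$ is *raise-proof* if $g(s/m,s,t)\le0$ for every state $t>s$. The highest state is vacuously raise-proof. Let $s^*$ be the lowest raise-proof state, and let $\mathbf p^*$ split it equally: $p_j^*=s^*/(mw_j)$.

**Lemma 3.3** (Cheapest seller). *At any price vector with total $s<s^*$, every cheapest seller has a profitable raise.*

*Proof.* If $s$ is not a state, apply Claim 3.1(a). Otherwise $s$ is a state that is not raise-proof, so $g(s/m,s,t)>0$ for some $t>s$. A cheapest seller has share $q\le s/m$, and therefore $g(q,s,t)\ge g(s/m,s,t)>0$. □

### 3.2. Equilibrium Existence

**Theorem 3.4.** *The price vector $\mathbf p^*$ is an equilibrium with trade.*

*Proof.* There is trade because $s^*$ is a state. Suppose some seller has a profitable deviation from $\mathbf p^*$. By Claim 3.1(b), she has a best response that brings the total to a state $t$. This response is profitable and $s^*$ is raise-proof, so $t<s^*$.

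She has thus lowered her share, while every other share is still $s^*/m$. She is now the cheapest seller at a total below $s^*$. By Lemma 3.3 she has a profitable raise, which is impossible at a best response. □

### 3.3. Best Equilibrium

**Theorem 3.5.** *No equilibrium has (i) higher total revenue, (ii) higher buyer welfare, or (iii) more active buyers than $\mathbf p^*$. Moreover, $\mathbf p^*$ (iv) pays all sellers equally and (v) is computable in polynomial time.*

*Proof.* Consider any equilibrium, and let $s$ be its total. By Lemma 3.3, $s\ge s^*$. At $\mathbf p^*$, no seller gains by raising the total to $s$, so

$$
\frac sm\,D(s)\;\le\;\Bigl(\frac{s^*}m+s-s^*\Bigr)D(s)\;\le\;\frac{s^*}m\,D(s^*). \tag{4}
$$

This proves (i). Since $y_i(s^*)\ge y_i(s)$, every buyer has at least as much utility at $s^*$ as at $s$, and every buyer active at $s$ is active at $s^*$. This proves (ii) and (iii). Each seller earns $s^*D(s^*)/m$, which proves (iv).

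For (v), evaluate $D$ at the at most $n$ states and test the at most $n^2$ inequalities in Definition 3.2. For rational input, this yields $\mathbf p^*$ in $O(n^2+m)$ arithmetic operations on numbers of polynomial length. □

*Remark 3.6.* The vector $\mathbf p^*$ is exactly the equilibrium named in Theorem 3.9 of KSM. They call equal splits CONSTPROD prices, and call a state a *sink* if its equal split admits no profitable deviation to another state. By Theorem 3.4, $s^*$ is a sink. No lower state is a sink, because no lower state is raise-proof.

## 4. Discussion

To find the best equilibrium, a platform only has to check that no seller wants to charge more. At the lowest equal split that passes this check, no seller wants to charge less either. Beyond the reduction to states, the existence and revenue arguments use only formula (1) and the monotonicity of $D$. Buyers with different proportion vectors face different totals, so the argument does not settle the conjecture of KSM on existence with heterogeneous buyers.

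## A. Example

Take two sellers with $\mathbf w=(1,1)$, and three buyers with budgets $1,2,3$ and thresholds $\tau_i=1$. The states are $1,2,3$, with demands $3,2,1$ respectively.

State $1$ is not raise-proof: each seller earns $3/2$ at its equal split, and would earn $3$ by raising the total to $2$. State $2$ is raise-proof: each seller earns $2$, and would again earn $2$ by raising the total to $3$. Hence $\mathbf p^*=(1,1)$, with total revenue $4$ and two active buyers.

The Monderer–Shapley potential is $q_1q_2D(q_1+q_2)$. Its maxima over totals in $(0,1]$, $(1,2]$ and $(2,3]$ are $3/4$, $2$ and $9/4$. It therefore selects $(3/2,3/2)$, with total revenue $3$ and one active buyer.

## B. Appendix for Section 3

### B.1. A Single Seller

For $m=1$, the equilibria are the maximizers of the revenue $T(s)=\sum_{i:\,s\le\theta_i}\min\{s,b_i\}$.

**Proposition B.1.** *The function $T$ has a least maximizer, which is a state or a budget. This price is an equilibrium with trade and satisfies (i)–(v) of Theorem 3.5.*

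*Proof.* Rounding $s$ up to the next state does not decrease $T$, and $T$ vanishes above the highest state. So $T$ attains its maximum, which is positive.

Let $s$ be a maximizer that is not a state, and let $b$ be the largest budget among the buyers active at $s$. Then $b\le s$, since otherwise a small raise would increase $T$. At price $b$, those buyers remain active and pay their whole budgets, so $b$ is also a maximizer.

Hence the least maximizer exists and is one of the at most $2n$ states and budgets, which gives (v). Properties (i) and (iv) are immediate, and (ii) and (iii) hold because each $y_i$ is non-increasing. □

Budgets are needed as candidates here. For one buyer with $b_1=1$ and $\tau_1=1/2$, every price in $[1,2]$ is an equilibrium, and the only state, $2$, is the worst of them for the buyer. The description of the best equilibrium as the lowest sink should therefore be read with $m\ge2$.

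### B.2. Zero Thresholds

Now let some buyers have $\tau_i=0$, and let $B>0$ be their total budget. Set $\theta_i=\infty$ for them and include them in $D$. The states are the finite $\theta_i$. A single seller still has an optimal price, because $T$ is constant above all states and budgets.

**Theorem B.2.** *Let $m\ge2$. If there are no states, there is no equilibrium. Otherwise, an equilibrium exists if and only if $s^*D(s^*)\ge mB$, which can be tested in polynomial time. In that case Theorems 3.4 and 3.5 hold.*

*Proof.* Claim 3.1(a) and Lemma 3.3 hold with the same proofs. At a positive total $z$ above all states, a seller's revenue is given by (2), with $A$ the set of zero-threshold buyers. This revenue is at most $B$, tends to $B$ as $z\to\infty$, and is strictly increasing in $z$ if $c>0$.

At an equilibrium, every seller therefore earns at least $B$. Its total $s$ is thus positive. It cannot lie above all states, since a cheapest seller would then raise her price. By Claim 3.1(a), $s$ is a state, so in particular states exist. By Lemma 3.3, $s\ge s^*$. Since $s^*$ is raise-proof, (4) holds, and $mB\le sD(s)\le s^*D(s^*)$.

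Conversely, suppose $s^*D(s^*)\ge mB$. Then no deviation from $\mathbf p^*$ to a total above all states is profitable. So Claim 3.1(b) holds at $\mathbf p^*$, and the proofs of Theorems 3.4 and 3.5 apply unchanged. □

### B.3. A One-Pass Algorithm

**Proposition B.3.** *The vector $\mathbf p^*$ can be computed with $O(n\log n+m)$ arithmetic operations and comparisons.*

*Proof.* Since $b_i\le\theta_i$, for $s>0$ we have

$$
D(s)=|\{i: s\le b_i\}|+\frac1s\sum_{i:\,b_i<s\le\theta_i}b_i .
$$

After sorting the budgets and states, one sweep therefore evaluates $D$ at every state.

Start with the lowest state as the candidate $s$. Scan the remaining states $t$ in increasing order, and replace $s$ by $t$ whenever $g(s/m,s,t)>0$. The final candidate has passed the test against every higher state, so it is raise-proof.

It remains to show that no lower state is raise-proof. When $s$ is replaced by $t$, every state $u\in[s,t)$ satisfies $g(s/m,s,u)\le0$. Since $u/m\le s/m+u-s$, formula (3) gives

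$$
g(u/m,u,t)\;\ge\;g(s/m+u-s,\,u,\,t)\;=\;g(s/m,s,t)-g(s/m,s,u)\;>\;0 .
$$

So no state in $[s,t)$ is raise-proof, and the final candidate is $s^*$. □
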